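# Capacity Bounds for the Noncentral Chi-Channel that are Uniform in the SNR and in the Number of Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noncentral chi-channel with $2n$ degrees of freedom models soliton amplitude modulation for $n=2,3$, and energy detection of $n$ complex modes for any $n$. We study its capacity $C_n(\rho)$, in nats, under an average power constraint at signal-to-noise ratio (SNR) $\rho$. For every integer $n\ge1$ and every $\rho>0$, we prove that

$$M_n(\rho)+\tfrac14\le e^{C_n(\rho)}\le M_n(\rho)+3,$$

where $M_n(\rho)$ is the minimum of an explicit function of one variable. This gives the capacity up to a vanishing error whenever $\rho/\sqrt n\to\infty$. In that range, the $n$-independent law $C_n(\rho)=\frac12\log(\rho/2)+o(1)$ holds if and only if $n=o(\rho)$. We also treat the two other asymptotic regimes. If $n\to\infty$ and $\rho/\sqrt n$ has a finite positive limit, the capacity converges to that of the Gaussian optical intensity channel. If $\rho/\sqrt n\to0$, we find the capacity up to a factor $1+o(1)$, uniformly in $n$.

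## I. Introduction

Many optical receivers measure an energy and discard everything else. When the dominant noise comes from optical amplifiers, the measured amplitude has a noncentral chi-distribution with $2n$ degrees of freedom. The case $n=1$ is the noncoherent Gaussian channel. The cases $n=2$ and $n=3$ arise in the perturbative description of amplitude-modulated solitons in one and two polarisations [1]. A receiver that collects energy from many temporal or spatial modes has a large $n$.

Shevchenko *et al.* [1] studied this channel for general $n$. Their main theorem states that, for fixed $n$ and $\rho\to\infty$, a Rayleigh input achieves

$$\frac12\log\frac{e^{1+\gamma}\rho}{4\pi} \tag{1}$$

up to a vanishing term, where $\gamma$ is Euler's constant. They observed numerically that a half-Gaussian input does better, and they left upper bounds open. Expression (1) does not contain $n$, but the theorem does not say how large $\rho$ must be for a given $n$.

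For $n=1$, Lapidoth [2] proved that the capacity is $\frac12\log(\rho/2)+o(1)$. Katz and Shamai [3] gave further bounds and proved that the optimal input is discrete. Ho [4] computed the capacity of amplifier-limited direct detection numerically. Keykhosravi *et al.* [5] derived upper and lower bounds for noncoherent links with amplifier and thermal noise. To our knowledge, no earlier work gives bounds whose gap vanishes uniformly in $n$.

Related results exist for other channels. The capacity of the Gaussian optical intensity channel is known asymptotically at high SNR [6] and at low SNR [7]. For many independent observations of a bounded input, capacity is governed by Jeffreys' prior [8], tilted exponentially if there is a power constraint [9]. Our function $M_n$ has the form of the tilted Jeffreys factor of [9], with the reciprocal conditional variance in place of the Fisher information. The results of [8], [9] are asymptotic and do not cover our unbounded input. Bounds that add a constant to a volume term inside the logarithm go back to McKellips' bound for the peak-limited Gaussian channel [10], [11]. The sharp constant for that channel was recently characterised in [12].

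The first contribution of this paper is Theorem 4, which determines $e^{C_n(\rho)}$ to within an absolute additive constant for all $n\ge1$ and $\rho>0$. It replaces the asymptotic lower bound (1) by matching non-asymptotic bounds, with an explicit input for the lower one. It also shows exactly when the high-SNR capacity is independent of $n$. The main new tool is a differential inequality for the entropy of the noncentral chi-squared distribution.

The second contribution concerns the range in which the capacity stays bounded. Theorem 6 identifies its limit when $n\to\infty$ and $\rho/\sqrt n$ has a finite positive limit. Theorem 7 gives its leading term when $\rho/\sqrt n\to0$.

## II. Discrete-time Channel Model

### A. The Noncentral Chi-Channel

We normalise the noise variance to one. The memoryless channel of [1] is then

$$p_{Y|X}(y|x)=\frac{2y^n}{x^{n-1}}\,e^{-x^2-y^2}I_{n-1}(2xy),\qquad x,y\ge0,$$

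extended by continuity to $x=0$. Here $n$ is a positive integer and $I_\nu$ is the modified Bessel function of the first kind. The capacity is

$$C_n(\rho)=\sup_{\mathbb E[X^2]\le\rho}I(X;Y).$$

Logarithms are natural, and rates are in nats per channel use unless bits are specified.

### B. Equivalent Model in Terms of Energies

Put $A=X^2$ and $T=Y^2$, so that $I(X;Y)=I(A;T)$ and the constraint is $\mathbb E[A]\le\rho$. Given $A=a$, the density of $T$ is

$$p_n(t|a)=e^{-a-t}\,t^{n-1}f_n(at),\qquad f_n(\theta)=\sum_{k\ge0}\frac{\theta^k}{k!\,\Gamma(n+k)}. \tag{2}$$

We write $\mathbb E_{n,a}$ for expectation under this law. When $n$ is understood, we write $\mathbb E_a$ and $\mathbb P_a$.

By (2), $T$ is a gamma variable of shape $n+K$, where $K$ is Poisson with mean $a$. Equivalently,

$$T=\tfrac12\big(\sqrt{2a}+N_1\big)^2+\tfrac12\sum_{i=2}^{2n}N_i^2, \tag{3}$$

with independent standard Gaussian $N_i$. Hence $T$ has mean $n+a$ and variance $n+2a$. The likelihood ratio $p_n(t|a)/p_n(t|0)$ is nondecreasing in $t$. Termwise differentiation of (2) gives

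$$\partial_ap_n=p_{n+1}-p_n=-\partial_tp_{n+1}. \tag{4}$$

Let $h_n(a)$ be the differential entropy of $p_n(\cdot|a)$.

## III. Main Results

For $k\ge0$ and $\lambda>0$, define

$$w_k(a)=\frac1{\sqrt{2\pi e(k+2a)}},\qquad Z_k(\lambda)=\int_0^\infty e^{-\lambda a}w_k(a)\,da=\frac{e^{\lambda k/2}\,Q(\sqrt{\lambda k})}{\sqrt{e\lambda}},$$

where $Q$ is the standard Gaussian tail function. Integrating $w_k-w_l$ gives

$$0\le Z_k(\lambda)-Z_l(\lambda)\le\frac{\sqrt l-\sqrt k}{\sqrt{2\pi e}},\qquad 0\le k\le l. \tag{5}$$

Our bounds are stated in terms of

$$M_n(\rho)=\min_{\lambda>0}e^{\lambda\rho}Z_n(\lambda)=\sqrt{\frac ne}\;\min_{\xi>0}\frac{Q(\xi)}{\xi}\,e^{\xi^2(\rho/n+1/2)}. \tag{6}$$

The minimum exists because $e^{\lambda\rho}Z_n(\lambda)\to\infty$ both as $\lambda\to0$ and as $\lambda\to\infty$.

We record three elementary facts. First, $\lambda Z_n(\lambda)=\int_0^\infty e^{-x}w_n(x/\lambda)\,dx$ increases with $\lambda$. Thus $-Z_n'/Z_n\le1/\lambda$, and the minimiser $\lambda_*$ in (6) satisfies $\lambda_*\rho\le1$. Second,

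$$\sqrt{\frac e{2\pi}}\,\frac{\rho}{\sqrt{n+2\rho}}\le M_n(\rho)\le\sqrt{\frac e{2\pi}}\,\frac\rho{\sqrt n}. \tag{7}$$

For the upper bound, take $\lambda=1/\rho$ and use $w_n\le w_n(0)$. For the lower bound, let $A$ be exponential with mean $\rho$. Jensen's inequality and the convexity of $\log w_n$ give

$$e^{\lambda\rho}Z_n(\lambda)=\mathbb E\big[\rho\, e^{A/\rho+\lambda(\rho-A)}w_n(A)\big]\ge e\rho\,w_n(\rho).$$

Third, $\min_\lambda e^{\lambda\rho}Z_0(\lambda)=\sqrt{\rho/2}$. Together with (5) and $\lambda_*\rho\le1$, this gives

$$\sqrt{\frac\rho2}-\sqrt{\frac{en}{2\pi}}\le M_n(\rho)\le\sqrt{\frac\rho2}. \tag{8}$$

The following three lemmas describe the conditional entropy and bound the capacity from below and above.

**Lemma 1.** *Let $n\ge1$ and $a\ge0$, and let $K$ be Poisson with mean $a$.*

*(i) The function $h_n$ is concave on $[0,\infty)$, with $h_n'(0)=1/n$ and*

$$\frac1{n+2a}\le h_n'(a)\le\mathbb E\Big[\frac1{n+2K}\Big]. \tag{9}$$

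*(ii) We have $h_n(a)\le\frac12\log\big(2\pi e(n+2a)\big)$. If $n\ge2$, then also $h_n(a)\ge\frac12\log\big(2\pi e(n-2+2a)\big)$.*

*(iii) The number $\Delta_n=\int_0^\infty\big(e^{-h_n(a)}-w_n(a)\big)\,da$ satisfies $0\le\Delta_n\le0.355$. If $n\ge2$, then $\Delta_n\le(\sqrt n-\sqrt{n-2})/\sqrt{2\pi e}$.*

*Proof:* See Appendix A. ∎

**Lemma 2.** *Let $n\ge1$, $\rho>0$ and $G(\lambda)=Z_{n+1}(\lambda)+1/e$. Let $A$ have a mass point at zero of probability $1/(eG(\lambda))$, and density $e^{-\lambda a}w_{n+1}(a)/G(\lambda)$ on $(0,\infty)$. There is a $\lambda>0$ for which $\mathbb E[A]=\rho$, and for this $\lambda$,*

$$I(A;T)\ge\lambda\rho+\log G(\lambda).$$

*Proof:* See Appendix B. ∎

In terms of $X$, the continuous part of this input has density proportional to $xe^{-\lambda x^2}/\sqrt{n+1+2x^2}$. It has the Rayleigh shape for $x^2\ll n$ and the half-Gaussian shape for $x^2\gg n$.

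**Lemma 3.** *Let $n\ge1$, $\rho>0$ and $\beta=\sqrt{2n/\pi}$. For every $\lambda>0$,*

$$C_n(\rho)\le\lambda\rho+\log\big(Z_n(\lambda)+\Delta_n+0.65\,e^{\lambda\beta}\big).$$

*Proof:* See Appendix C. ∎

Combining these lemmas gives our main result.

**Theorem 4.** *For every integer $n\ge1$ and every $\rho>0$,*

$$M_n(\rho)+\frac14\le e^{C_n(\rho)}\le M_n(\rho)+3. \tag{10}$$

*The input of Lemma 2 has rate at least $\log(M_n(\rho)+1/4)$. In particular,*

$$0<C_n(\rho)-\log M_n(\rho)\le\frac{3}{M_n(\rho)}\le\frac{4.6\sqrt{n+2\rho}}{\rho}. \tag{11}$$

*Proof:* Write $M=M_n(\rho)$. By (5),

$$G(\lambda)\ge Z_n(\lambda)+\frac1e-\frac{\sqrt2-1}{\sqrt{2\pi e}}>Z_n(\lambda)+\frac14 .$$

Since $e^{\lambda\rho}\ge1$, Lemma 2 gives the lower bound.

For the upper bound, set

$$\tau=\lambda_*\rho\in(0,1],\qquad z=\frac{\beta}{\rho+\beta},\qquad\lambda=(1-z)\lambda_*,$$

so that $\lambda(\rho+\beta)=\tau$. Since $\lambda Z_n(\lambda)$ is increasing, $Z_n(\lambda)\le Z_n(\lambda_*)/(1-z)$. By convexity, $e^{-\tau z}\le1-z+ze^{-\tau}$. These two inequalities and (7) give

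$$e^{\lambda\rho}Z_n(\lambda)\le\frac{Me^{-\tau z}}{1-z}\le M+\frac{M\beta}{\rho}e^{-\tau}\le M+\frac{\sqrt e}{\pi}e^{-\tau}.$$

Lemma 3 and Lemma 1(iii) now yield

$$e^{C_n(\rho)}\le M+\frac{\sqrt e}\pi e^{-\tau}+1.005\,e^{\tau}.$$

The right side increases with $\tau\in[0,1]$, and at $\tau=1$ it is less than $M+2.93$. This proves (10). Finally, (11) follows from (10) and (7). ∎

By (10), the error of the approximation $\log M_n(\rho)$ is exactly of order $1/M_n(\rho)$ whenever $M_n(\rho)\ge1$. By (6), $M_n(\rho)/\sqrt n$ depends only on $\rho/n$. The two extremes of this ratio give simple formulas.

**Corollary 5.** *Along any sequence of pairs $(n,\rho)$ with $\rho/\sqrt n\to\infty$, we have $C_n(\rho)=\log M_n(\rho)+o(1)$. Moreover, along such a sequence:*

*(a) $C_n(\rho)=\frac12\log\frac\rho2+o(1)$ if and only if $n/\rho\to0$;*

*(b) $C_n(\rho)=\frac12\log\frac{e\rho^2}{2\pi n}+o(1)$ if and only if $\rho/n\to0$.*

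*Proof:* The first claim follows from (11). Put $r=n/\rho$ and substitute $a=\rho x$ in (6). This gives

$$\frac{M_n(\rho)}{\sqrt\rho}=\min_{\tau>0}\int_0^\infty\frac{e^{\tau(1-x)}\,dx}{\sqrt{2\pi e(r+2x)}},\qquad \frac{\sqrt n\,M_n(\rho)}{\rho}=\min_{\tau>0}\int_0^\infty\frac{e^{\tau(1-x)}\,dx}{\sqrt{2\pi e(1+2x/r)}}.$$

The first expression is strictly decreasing in $r$, and by (8) it tends to $1/\sqrt2$ as $r\to0$. The second is strictly increasing in $r$, and by (7) it tends to $\sqrt{e/2\pi}$ as $r\to\infty$. ∎

For fixed $n$, the rate (1) therefore falls short of capacity by $\frac12\log_2(2\pi e^{-1-\gamma})\approx0.188$ bit at high SNR.

**Example 1.** At $25$ dB, Lemma 3 with $\lambda=1/(2\rho)$ shows that the capacity is at most $3.80$, $3.78$ and $3.74$ bits for $n=1,2,3$, respectively. The best rates computed in [1] at this SNR are about $3.68$ bits.

**Example 2.** For $n=\rho=10^4$, the minimum in (6) is attained at $\xi\approx0.859$, and $M_n(\rho)\approx41.7$. Theorem 4 places the capacity between $5.38$ and $5.49$ bits. The fixed-$n$ expression (1) gives $5.96$ bits, so it is not achievable there.

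When $\rho/\sqrt n$ is bounded, so is $M_n(\rho)$, and the bounds in (10) no longer meet. The next two theorems cover this range. Let

$$C_+(\mathcal E)=\sup\big\{I(U;U+N):\ U\ge0,\ \mathbb E[U]\le\mathcal E\big\}$$

be the capacity of the Gaussian optical intensity channel [6], where $N$ is standard Gaussian and independent of $U$.

**Theorem 6.** *If $n\to\infty$ and $\rho/\sqrt n\to\mathcal E\in(0,\infty)$, then $C_n(\rho)\to C_+(\mathcal E)$.*

*Proof:* See Appendix D. ∎

For the last regime, define

$$d(x)=x-n\log(1+x/n),\qquad x>-n. \tag{12}$$

**Theorem 7.** *There is an absolute constant $c$ with the following property. Let $n\ge1$, and suppose that $\Lambda=\log(\sqrt n/\rho)\ge2$. Let $a_*$ be the positive solution of $d(a_*)=\Lambda$. Then*

$$\left|\frac{C_n(\rho)}{\rho\Lambda/a_*}-1\right|\le c\,\Lambda^{-1/3}.$$

*The lower bound is attained by on-off keying.*

*Proof:* See Appendix E. ∎

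Suppose that $\Lambda\to\infty$. If $n=o(\Lambda)$, then $a_*\sim\Lambda$ and $C_n(\rho)\sim\rho$. For fixed $n$, this is the slope given by the capacity per unit cost [13]. If instead $\Lambda=o(n)$, then $a_*\sim\sqrt{2n\Lambda}$ and $C_n(\rho)\sim(\rho/\sqrt n)\sqrt{\Lambda/2}$. This has the form of Li's low-SNR law for $C_+$ [7]. Theorem 7 covers the whole transition between the two.

## IV. Conclusions

We determined the exponential of the capacity of the noncentral chi-channel to within an absolute additive constant, for every even number of degrees of freedom and every SNR. Any sequence with $n+\rho+1/\rho\to\infty$ has a subsequence covered by Corollary 5, Theorem 6 or Theorem 7. The leading behaviour of the capacity is therefore identified in every asymptotic regime, although the limit $C_+$ in Theorem 6 has no known closed form.

We do not claim that the constants $1/4$ and $3$ are optimal. The results concern the memoryless chi-channel itself. Their application to solitons is subject to the perturbative assumptions of [1].

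## Appendix A: Proof of Lemma 1

Fix $n$, and write $f=f_n$, $h=h_n$ and $v=n+2a$. Define $m(\theta)=\theta f'(\theta)/f(\theta)$. Since $f'=f_{n+1}$, (2) gives

$$\frac{p_{n+1}(t|a)}{p_n(t|a)}=\frac{m(at)}a,\qquad \partial_t\log p_n(t|a)=\frac{n-1+m(at)}t-1. \tag{13}$$

In particular, $\mathbb E_{n,a}[m(aT)]=a$. The series in (2) satisfies $\theta f''+nf'=f$. In terms of $m$, this equation and its derivative are

$$\theta m'+m^2+(n-1)m=\theta,\qquad \theta m''+(n+2m)m'=1. \tag{14}$$

The product formula for Bessel functions [14, eq. (10.21.15)] states that

$$f(\theta)=\frac1{\Gamma(n)}\prod_{j\ge1}\Big(1+\frac\theta{\theta_j}\Big),$$

where $2\sqrt{\theta_j}$ are the positive zeros of $J_{n-1}$. Hence $m(\theta)=\sum_j\theta/(\theta+\theta_j)$. It follows that $0<m'\le m'(0)=1/n$, and that $m''$ is negative and bounded on $[0,\infty)$.

Locally uniformly in $a$, we have $p_n(t|a)=O(t^{n-1}e^{-t/2})$ and $|\log p_n(t|a)|=O(1+t+|\log t|)$. These bounds justify the differentiations below and make the boundary terms vanish.

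*Part (i).* Let $a>0$ and $\Theta=aT$. By (4), integration by parts, (13) and (14),

$$h'(a)=-\int_0^\infty p_{n+1}\,\partial_t\log p_n\,dt=1-\mathbb E_{n,a}\Big[\frac{m(\Theta)\,(m(\Theta)+n-1)}{\Theta}\Big]=\mathbb E_{n,a}[m'(\Theta)]. \tag{15}$$

Letting $a\to0$ gives $h'(0)=1/n$. By (14) and $m''<0$, we have $m'\ge1/(n+2m)$. This is a Turán-type inequality for Bessel functions, of the kind studied in [15]. Jensen's inequality now gives $h'(a)\ge1/(n+2a)$.

Differentiating (15) and using (4), we find

$$h''(a)=\mathbb E_{n,a}[T\,m''(\Theta)]+\mathbb E_{n+1,a}[m'(\Theta)]-h'(a). \tag{16}$$

By the second equality in (4), the last two terms sum to $a\,\mathbb E_{n+1,a}[m''(\Theta)]$. Hence $h''<0$.

Next, take expectations in the second equation of (14). By (13), this gives

$$1=\mathbb E_{n,a}[\Theta m''(\Theta)]+nh'(a)+2a\,\mathbb E_{n+1,a}[m'(\Theta)].$$

Eliminating the last expectation by (16), we obtain

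$$2a\,h''(a)+(n+2a)\,h'(a)=1+\mathbb E_{n,a}[\Theta m''(\Theta)]\le1. \tag{17}$$

Equivalently, $\big(a^{n/2}e^ah'(a)\big)'\le\frac12a^{n/2-1}e^a$. Integrating from $0$ gives

$$h'(a)\le e^{-a}\sum_{k\ge0}\frac{a^k}{k!\,(n+2k)},$$

which completes the proof of (9).

*Part (ii).* Let $\delta(a)=\frac12\log(2\pi ev)-h(a)$. Since $T$ has variance $v$, we have $\delta\ge0$. By (9), $\delta$ is nonincreasing.

We claim that $\delta(a)\to0$ as $a\to\infty$. Put $W=\sqrt{2a}+N_1$. Conditioning (3) on $N_2,\dots,N_{2n}$ shows that $h(a)$ is at least the differential entropy of $W^2/2$. Conditioning further on the sign of $W$ gives

$$h(a)\ge\tfrac12\log(2\pi e)-H(\operatorname{sgn}W)+\mathbb E[\log|W|]=\tfrac12\log(4\pi ea)+o(1),$$

where $H$ denotes discrete entropy. This proves the claim, and so

$$\delta(a)=\int_a^\infty\Big(h'(s)-\frac1{n+2s}\Big)\,ds. \tag{18}$$

We use the Poisson identity $a\,\mathbb E[\phi(K)]=\mathbb E[K\phi(K-1);K\ge1]$. For $n\ge2$, it gives

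$$(v-2)\,\mathbb E\Big[\frac1{n+2K}\Big]=\mathbb E\Big[\frac{n-2}{n+2K}\Big]+\mathbb E\Big[\frac{2K}{n-2+2K};K\ge1\Big]\le1.$$

Thus $h'\le1/(v-2)$, and (18) gives $\delta\le\frac12\log\frac v{v-2}$. This proves (ii).

*Part (iii).* Since $\delta\ge0$, we have $\Delta_n\ge0$. For $n\ge2$, part (ii) gives $e^{-h}\le w_{n-2}$. Hence

$$\Delta_n\le\frac{\sqrt n-\sqrt{n-2}}{\sqrt{2\pi e}}\le\frac1{\sqrt{\pi e}}<0.343.$$

For $n=1$, the Poisson identity gives

$$(v-3)\,\mathbb E\Big[\frac1{1+2K}\Big]=1+\mathbb E\Big[\frac{3-2K}{4K^2-1}\Big]\le1+e^{-a}\Big(-3+\frac a3-\frac{a^2}{30}\Big)<1.$$

Here we dropped the terms with $K\ge3$, which are negative. By (9) and (18), $\delta\le\frac12\log\frac v{v-3}$ for $a>1$. Also, $h_1(0)=1$, so $e^{\delta(a)}\le e^{\delta(0)}=\sqrt{2\pi/e}$. Using the latter bound for $a\le2$ and the former for $a>2$, we get

$$\Delta_1\le\frac{(\sqrt{2\pi/e}-1)(\sqrt5-1)+\sqrt5-\sqrt2}{\sqrt{2\pi e}}<0.355.\qquad∎$$

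## Appendix B: Proof of Lemma 2

The mean of the input is $-G'(\lambda)/G(\lambda)$. It is continuous in $\lambda$, tends to $\infty$ as $\lambda\to0$, and tends to $0$ as $\lambda\to\infty$. We may therefore choose $\lambda$ so that it equals $\rho$. Call the resulting law $P_A$.

We use the standard variational bound of [16]. For any probability kernel $R(da|t)$ that is absolutely continuous with respect to $P_A$,

$$I(A;T)\ge\mathbb E\Big[\log\frac{dR(\cdot|T)}{dP_A}(A)\Big]. \tag{19}$$

For $R$ we take Fisher's fiducial distribution [17], with its missing mass placed at zero as in [18]. Let $F(t|a)=\int_0^tp_n(s|a)\,ds$. By (4), $\partial_aF=-p_{n+1}$, so $\int_0^\infty p_{n+1}(t|a)\,da=F(t|0)$. Hence we may give $R(\cdot|t)$ the mass $1-F(t|0)$ at zero and the density $p_{n+1}(t|a)$ on $(0,\infty)$.

Given $A=0$, the variable $1-F(T|0)$ is uniform on $(0,1)$, so its expected logarithm is $-1$. The conditional expectation of the logarithm in (19) is then $-1+\log(eG(\lambda))=\log G(\lambda)$.

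Given $A=a>0$, we use $p_n=p_{n+1}+\partial_tp_{n+1}$. The density $p_{n+1}$ vanishes at $t=0$ and at infinity, so $\int(\partial_tp_{n+1})\log p_{n+1}\,dt=0$. Therefore

$$\int_0^\infty p_n\log p_{n+1}\,dt=-h_{n+1}(a)\ge\log w_{n+1}(a),$$

by Lemma 1(ii). The conditional expectation of the logarithm in (19) is thus at least $\lambda a+\log G(\lambda)$. Averaging over $A$ completes the proof. ∎

## Appendix C: Proof of Lemma 3

We use the duality bound [19]. For any positive integrable function $q$ on $(0,\infty)$,

$$I(A;T)\le\log\int_0^\infty q\,dt+\mathbb E[D_q(A)],\qquad D_q(a)=\mathbb E_a\Big[\log\frac{p_n(T|a)}{q(T)}\Big]. \tag{20}$$

As in [6], [10], we define $q$ separately inside and outside the range of the noiseless output.

*Step 1: The auxiliary function.* Write $g_n=p_n(\cdot|0)$ for the gamma density, and put $s(t)=d(t-n)$, with $d$ as in (12). Define

$$P_n=\mathbb P_0(T<n),\qquad \beta_n=\mathbb E_0[n-T\mid T<n],\qquad\bar s=\mathbb E_0[s(T)\mid T<n],$$

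$$\log\kappa_n=\frac{n-1}n\big(\bar s-\mathbb E_0[s(T)]\big).$$

We choose

$$q(t)=\begin{cases}\kappa_ne^{\lambda\beta_n}g_n(t),&0<t<n,\\[2pt] e^{-\lambda(t-n)-h_n(t-n)},&t\ge n.\end{cases}$$

By the definition of $\Delta_n$,

$$\int_0^\infty q\,dt\le Z_n(\lambda)+\Delta_n+\kappa_nP_ne^{\lambda\beta_n}. \tag{21}$$

*Step 2: The bound $D_q(a)\le\lambda a$.* Let $\tilde h(t)=h_n(t-n)$ for $t\ge n$, and $\tilde h(t)=h_n(0)+(t-n)/n$ for $t<n$. By Lemma 1(i), $\tilde h$ is concave. Hence

$$\mathbb E_a[\tilde h(T)]\le\tilde h(n+a)=h_n(a).$$

We also have

$$-\log g_n(t)-h_n(0)-\frac{t-n}n=\frac{n-1}n\big(s(t)-\mathbb E_0[s(T)]\big),$$

because the two sides have the same derivative and both have zero mean under $g_n$. It follows that

$$-\log q(t)=\lambda(t-n)+\tilde h(t)+B(t)\,\mathbf 1\{t<n\},$$

where

$$B(t)=\frac{n-1}n\big(s(t)-\bar s\big)+\lambda(n-t-\beta_n).$$

The function $B$ is decreasing on $(0,n)$, and $\mathbb E_0[B(T)\mid T<n]=0$. The likelihood ratio $p_n(t|a)/g_n(t)$ is nondecreasing. Chebyshev's association inequality, applied under $\mathbb P_0(\cdot\mid T<n)$, gives $\mathbb E_a[B(T);T<n]\le0$. Therefore $\mathbb E_a[-\log q(T)]\le\lambda a+h_n(a)$, which says that $D_q(a)\le\lambda a$.

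*Step 3: The constants.* By (20) and (21), it remains to show that $\beta_n\le\sqrt{2n/\pi}$ and $\kappa_nP_n\le0.65$.

Since $g_{n+1}'=g_n-g_{n+1}$ and $g_{n+1}$ is largest at $t=n$,

$$P_{n+1}-P_n=\int_n^{n+1}g_{n+1}\,dt-g_{n+1}(n)<0.$$

The central limit theorem gives $P_n\to1/2$, so $P_n>1/2$ for all $n$. Next, $(tg_n)'=(n-t)g_n$, and Stirling's inequality gives $g_n(n)\le1/\sqrt{2\pi n}$. Thus

$$\beta_n=\frac{ng_n(n)}{P_n}\le\sqrt{\frac{2n}\pi}.$$

To bound $\bar s$, put $u(t)=s(t)/(n-t)$ and $y=1-t/n$ for $0<t<n$. Integration by parts gives $\int_0^nsg_n\,dt=-\int_0^ntu'g_n\,dt$. From $s/n=\sum_{k\ge2}y^k/k$, we obtain

$$-tu'(t)=\frac12+\sum_{k\ge1}\frac{y^k}{(k+1)(k+2)}\le\frac12+\frac16\sum_{k\ge1}\frac{y^k}k=\frac12+\frac{n-t+s(t)}{6n}.$$

Consequently $\bar s\le\frac12+(\beta_n+\bar s)/(6n)$, that is, $\bar s-\frac12\le(\beta_n+\frac12)/(6n-1)$.

Let $\psi$ be the digamma function. The standard bounds $\frac1{2n}\le\log n-\psi(n)\le\frac1n$ give $\mathbb E_0[s(T)]=n(\log n-\psi(n))\ge\frac12$. Hence

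$$\log\kappa_n\le\frac{n-1}{6n-1}\Big(\sqrt{\frac2{\pi n}}+\frac1{2n}\Big).$$

The right side is below $0.075$ for $n=2,3$. For $n\ge4$, it is at most $\frac16\big(\frac1{\sqrt{2\pi}}+\frac18\big)<0.088$. So, for $n\ge2$,

$$\kappa_nP_n\le e^{0.088}P_2=e^{0.088}(1-3e^{-2})<0.65.$$

For $n=1$, we have $\kappa_1P_1=1-1/e<0.65$. ∎

## Appendix D: Proof of Theorem 6

Put $U_n=A/\sqrt n$ and $V_n=(T-n)/\sqrt n$. By (3),

$$V_n=U_n+n^{-1/4}\sqrt{2U_n}\,N_1+\frac1{\sqrt n}\Big(\frac12\sum_{i=1}^{2n}N_i^2-n\Big).$$

Suppose that $\mathbb E[U_n]$ is bounded and that $U_n$ converges in law to $U$. The middle term tends to zero in mean square. The last term is independent of $U_n$ and converges in law to a standard Gaussian. Hence $(U_n,V_n)$ converges in law to $(U,U+N)$.

We use the joint lower semicontinuity of relative entropy under weak convergence [20, Lemma 1.4.3]. For any $U$ admissible for $C_+(\mathcal E)$, take $U_n=U\rho/(\mathcal E\sqrt n)$. Lower semicontinuity gives $\liminf C_n(\rho)\ge I(U;U+N)$, and so $\liminf C_n(\rho)\ge C_+(\mathcal E)$.

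Conversely, take admissible inputs whose rates are within $1/n$ of capacity. The laws of $U_n$ are tight by Markov's inequality. Pass to a subsequence along which $C_n(\rho)$ tends to its upper limit and $U_n$ converges in law to some $U\ge0$. Fatou's lemma gives $\mathbb E[U]\le\mathcal E$. Write $\mathsf h$ for differential entropy. By Lemma 1(ii),

$$\mathsf h(V_n|U_n)\ge\tfrac12\log\big(2\pi e(1-2/n)\big).$$

With $\varphi$ the standard Cauchy density,

$$\mathsf h(V_n)=\mathbb E[-\log\varphi(V_n)]-D(P_{V_n}\|\varphi).$$

The first term converges to $\mathbb E[-\log\varphi(U+N)]$, because $-\log\varphi$ is continuous with logarithmic growth and $\mathbb E|V_n|$ is bounded. Lower semicontinuity then gives $\limsup\mathsf h(V_n)\le\mathsf h(U+N)$. Therefore

$$\limsup C_n(\rho)\le I(U;U+N)\le C_+(\mathcal E).\qquad∎$$

## Appendix E: Proof of Theorem 7

Put $\mu=\Lambda/a_*$. All implied constants below are absolute.

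The function $d$ is convex and nonnegative, with $d(0)=0$. For $x\ge0$, the formula $d'(x)=x/(n+x)$ gives

$$\frac{x^2}{2(n+x)}\le d(x)\le\min\Big\{x,\frac{x^2}{2n}\Big\}.$$

The inequality $e^\sigma\ge1+\sigma+\sigma^2/2$, with $\sigma=\sqrt{2\Lambda/n}$, gives $d(\Lambda+\sqrt{2n\Lambda})\ge\Lambda$. Hence

$$\max\{\Lambda,\sqrt{2n\Lambda}\}\le a_*\le\Lambda+\sqrt{2n\Lambda},\qquad a_*^2\le2\Lambda(n+a_*). \tag{22}$$

*Lower bound.* Let $\eta=\Lambda^{-1/3}$ and $a=(1+\eta)a_*$. Send $a$ with probability $\epsilon=\rho/a$, and send $0$ otherwise. By (22), $\epsilon\le\rho/\sqrt n=e^{-\Lambda}$.

Consider the event $S=\{T\ge n+a_*\}$. Chernoff's bound gives $\mathbb P_0(S)\le e^{-d(a_*)}=e^{-\Lambda}$. The output law $P_T$ therefore satisfies $P_T(S)\le2e^{-\Lambda}$. By Chebyshev's inequality and (22),

$$1-\mathbb P_a(S)\le\frac{n+4a_*}{\eta^2a_*^2}\le\frac{4.5}{\eta^2\Lambda}=4.5\,\eta.$$

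The data-processing inequality now yields

$$I(A;T)\ge\epsilon\,D(\mathbb P_a\|P_T)\ge\epsilon\Big(\mathbb P_a(S)\log\frac1{P_T(S)}-\log2\Big)\ge\rho\mu\,\frac{1-4.5\eta-(2\log2)/\Lambda}{1+\eta}.$$

This is at least $\rho\mu\,(1-O(\Lambda^{-1/3}))$.

*Upper bound.* The gamma density can be written as

$$g_n(t)=g_n(n)\,\frac nt\,e^{-d(t-n)}. \tag{23}$$

Let $\tilde d(x)=d(x)$ for $x\le a_*$, and $\tilde d(x)=\mu x$ for $x>a_*$. By convexity, $\tilde d(x)=\min\{d(x),\mu x\}$ for $x\ge0$. We apply (20) with

$$q(t)=g_n(n)\,\frac nt\,e^{-\tilde d(t-n)}.$$

Then $q\ge g_n$, with equality for $t\le n+a_*$. Using $g_n(n)\le1/\sqrt{2\pi n}$, $e^{-\Lambda}=\rho/\sqrt n$ and (22), we get

$$\int_0^\infty q\,dt-1\le\frac{ng_n(n)\,e^{-\Lambda}}{(n+a_*)\mu}\le\rho\mu\,\frac{a_*^2}{\sqrt{2\pi}\,(n+a_*)\Lambda^2}\le\frac{\rho\mu}\Lambda. \tag{24}$$

Set $a_1=\sqrt{n\Lambda/8}$. By (22),

$$\frac{2a_1}{n+2a_1}=\frac1{1+\sqrt{2n/\Lambda}}\le\mu. \tag{25}$$

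We bound $D_q(a)$ separately for $a\le a_1$ and $a>a_1$.

First let $a\le a_1$. Since $q\ge g_n$,

$$D_q(a)\le D_0(a):=D(\mathbb P_a\|\mathbb P_0)=n+a-(n-1)\mathbb E_a[\log T]+\log\Gamma(n)-h_n(a).$$

From $\mathbb E_a[\log T]=\mathbb E[\psi(n+K)]$, we obtain

$$\frac d{da}\mathbb E_a[\log T]=\mathbb E\Big[\frac1{n+K}\Big]\ge\frac1{n+2a}.$$

Together with (9), this gives $D_0'(a)\le2a/(n+2a)$, which is at most $\mu$ by (25). Since $D_0(0)=0$, we conclude that $D_q(a)\le\mu a$.

Now let $a>a_1$. For all $x>-n$,

$$\tilde d(x)\le\mu x+\big(d(x)-\mu x\big)\mathbf 1\{x<0\}.$$

The last term is nonincreasing in $x$, and $\mathbb P_a$ stochastically dominates $\mathbb P_0$. Also $\mathbb E_0|T-n|\le\sqrt n$. Hence

$$\mathbb E_a[\tilde d(T-n)]\le\mu a+\mu\sqrt n+\mathbb E_0[d(T-n)].$$

By (9) and (23),

$$h_n(a)\ge h_n(0)=-\log g_n(n)+\mathbb E_0[\log(T/n)]+\mathbb E_0[d(T-n)].$$

Combining the last two displays gives

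$$D_q(a)\le\mu a+\mu\sqrt n+\mathbb E_a[\log T]-\psi(n)\le\mu a\,(1+\omega(a)),$$

where

$$\omega(a)=\frac{\mu\sqrt n+1+\log(1+a/n)}{\mu a}.$$

The second inequality uses Jensen's inequality and $\log n-\psi(n)\le1$.

The function $\omega$ is decreasing. By (25),

$$\frac1{\mu a_1}\le\frac{n+2a_1}{2a_1^2}\le\frac4\Lambda+\sqrt{\frac8\Lambda}.$$

Moreover, $\sqrt n/a_1=\sqrt{8/\Lambda}$ and $a_1/n\le\sqrt\Lambda$. Thus $\omega(a_1)=O(\Lambda^{-1/2}\log\Lambda)$.

In both cases $D_q(a)\le\mu a\,(1+\omega(a_1))$. By (20) and (24),

$$C_n(\rho)\le\rho\mu\Big(1+\omega(a_1)+\frac1\Lambda\Big)=\rho\mu\big(1+O(\Lambda^{-1/3})\big).\qquad∎$$
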